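\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\By}{{\boldsymbol{y}}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\VF}{\mathbf{F}}
\newcommand{\VB}{\mathbf{B}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathcal{N}\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Neural network surrogates of optimal size for point values\\ in shape uncertainty quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study point values of the solution to an elliptic interface problem and to a Helmholtz transmission problem. The interface has $d$ random Fourier modes with amplitudes $O(j^{-p})$, and it may sweep over the $N_p$ evaluation points, so that the point values are not smooth functions of the parameters. For data of H\"older smoothness $\beta$, the known bound on the size of a ReLU network with mean square error $\eps$ is $c(d)N_p\eps^{-2(d-1)/\beta}$. We prove that, for $p>2$, size $\min\{d,\eps^{-1/p}\}+\eps^{-2/\beta}+N_p$ suffices, up to logarithmic factors and with a constant independent of $d$. The middle term is absent for analytic data. For the uniform error, $1/p$ is replaced by $1/(p-1)$. We show that both exponents are optimal, for networks of any depth and with any activation function, and we also determine the optimal exponent in all intermediate Lebesgue norms. For $1<p\leq2$ we obtain an algebraic rate independent of $d$.
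\end{abstract}

\section{Introduction}

The shape of a manufactured inclusion or scatterer is usually known only up to random deviations. A realistic description of these deviations involves a parameter $\By\in\Pd=[-1,1]^d$ with $d$ large, and one would like to replace the map from $\By$ to a quantity of interest (QoI) by a surrogate which is cheap to evaluate. In this work the QoI consists of values of the solution to an interface problem at $N_p$ fixed points, and we ask how large a neural network surrogate has to be.

Large shape variations are commonly treated by mapping the problem to a reference geometry \cite{XT}, on which the solution depends analytically on $\By$ \cite{HPS,HSSS}. A point value in the physical domain does not inherit this property: it has a kink at those parameters for which the interface passes through the point \cite{ScaML}. Scarabosio \cite{Sca} proposed ReLU networks as surrogates for this QoI. Combining its piecewise smoothness with a theorem of Petersen and Voigtlaender \cite{PV}, she showed in \cite[Cor.~3.7 and 3.8]{Sca} that the $L^2$-error $\eps$ is reached with
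\begin{equation}\label{eq:old}
c(d)\,N_p\,\eps^{-2(d-1)/\beta}
\end{equation}
nonzero weights, where $\beta$ is the H\"older smoothness of the data. This bound suffers from the curse of dimensionality. The experiments in \cite{Sca}, on the other hand, show a very weak dependence on both $d$ and $N_p$.

Dimension-independent expression rates are available for holomorphic maps \cite{SZ,HSZ}, and Harbrecht and Schwab \cite{HS} have derived such rates for shape-to-solution maps on the reference geometry. These results do not apply directly to a QoI with kinks. Moreover, if the amplitudes of the Fourier modes of the interface decay like $j^{-p}$, then their $C^1$-norms decay like $j^{1-p}$. The usual summability arguments then lead to the rates $p-2$ in the uniform norm and $p-\frac32$ in mean square, even for smooth QoIs. Choi, Han and Lim \cite{CHL} obtained rates for the map from a shape to its Neumann--Poincar\'e operator, which are optimal for a given frequency cutoff. The error caused by dropping parameters has been studied for smooth parametric problems by Guth and Kaarnioja \cite{GK1,GK2}. For amplitudes $j^{-p}$ the standard mean square rate is $p-\frac12$.

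Our networks emulate a numerical solver. This idea has been used for parametric PDEs in \cite{KPRS,KLM,MS}, see also \cite{SWZ,Kra}, and it rests on the emulation of products due to Yarotsky \cite{Yar}. The solver is assembled from classical tools: a Fourier discretization on a flattened geometry, as in \cite{NR}, geometric meshes \cite{GB}, and the nonuniform fast Fourier transform (FFT) of \cite{AD}.

Our contributions are the following.
\begin{enumerate}
\item[(1)] For $p>2$, we replace \eqref{eq:old} by
\[
C\big(\min\{d,\eps^{-1/\theta}\}+\eps^{-2/\beta}+N_p\big)\log^a(1/\eps),
\]
with $C$ independent of $d$ and $N_p$ (Theorem \ref{thm:upper}). If the error is measured in $L^\nu(\Pd)$, the rate is
\begin{equation}\label{eq:theta}
\theta=p-\tfrac12+\tfrac1\nu\quad\text{for }2\leq\nu<\infty,\qquad \theta=p-1\quad\text{for }\nu=\infty .
\end{equation}
\item[(2)] We prove that $\theta$ cannot be improved (Theorem \ref{thm:lower}). In particular the optimal mean square rate is $p$, half an order more than the rate at which the interface itself converges. The reason is that a mode of frequency $k$ has its full effect only when the point lies within distance $1/k$ of the interface.
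\item[(3)] For $1<p\leq 2$ we prove a dimension-independent algebraic rate, whose optimal value we do not determine (Proposition \ref{prop:rough}).
\end{enumerate}
The depth of our networks is polylogarithmic in $1/\eps$, whereas the depth in \cite{Sca} does not depend on $\eps$.

Section \ref{sec:problems} introduces the model problems and contains upper and lower bounds for the influence of the high modes on a point value. In Section \ref{sec:NN} we construct the networks and prove the main theorems. Section \ref{sec:concl} contains some conclusions.

\section{Interface problems with a random interface}\label{sec:problems}

We describe the interface in Subsection \ref{ssec:param}, the model problems in Subsection \ref{ssec:model}, and their formulation on a fixed cylinder in Subsection \ref{ssec:cyl}. Subsection \ref{ssec:dep} deals with the dependence of point values on $\By$.

Throughout, $\mathbb{R}^2$ is identified with $\mathbb{C}$, $\bbT=\mathbb{R}/2\pi\mathbb{Z}$, and $\cT_n$ is the space of trigonometric polynomials of degree at most $n$. A norm without subscript is the supremum norm. The constants $c,C>0$ may depend on the data of the problem and on $\nu$. They do not depend on $d$, $\By$, $\eps$, $N_p$ or the discretization parameters, and in all upper bounds they do not depend on the evaluation points.

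\subsection{Parametrization of the interface}\label{ssec:param}

As in \cite{Sca}, the interface is $\Gamma_r=\{r(\varphi)e^{\ii\varphi}:\varphi\in\bbT\}$, with radius
\begin{equation}\label{eq:radius}
r(\By;\varphi)=r_0(\varphi)+\sum_{j=1}^d b_jy_j\psi_j(\varphi),\qquad \psi_{2k-1}=\sin k\varphi,\quad\psi_{2k}=\cos k\varphi .
\end{equation}
We equip $\Pd$ with the uniform probability measure. The interface lies in a domain $D$ specified below.

\begin{assumption}\label{ass}
We have $r_0\in C^\beta(\bbT)$ for a non-integer $\beta>1$, $b_1b_2\neq0$, and $|b_{2k-1}|,|b_{2k}|\leq Ck^{-p}$ with $p>2$. For all $d$ and $\By$, the radii take values in a fixed compact subset of an interval $(r_-,r_+)$, where $0<r_-<r_+<\operatorname{dist}(0,\partial D)$.
\end{assumption}

We fix $0<\gamma<\min\{1,p-2,\beta-1\}$ and set
\[
\cR=\{r:\ r_-\leq r\leq r_+,\ \|r\|_{C^{1,\gamma}(\bbT)}\leq\Lambda\}.
\]
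Since $\sum_k k^{1+\gamma-p}<\infty$, we can choose $\Lambda$ such that $\cR$ contains all radii \eqref{eq:radius}, also after $r_0$ is replaced by a de la Vall\'ee Poussin mean of sufficiently high degree. The set $\cR$ is compact in $C^1(\bbT)$.

We also fix an annulus $A=\{R_-<|x|<R_+\}$ with $0<R_-<r_-$ and $r_+<R_+<\operatorname{dist}(0,\partial D)$, and a closed annulus $A'\subset D$ containing $\overline A$ in its interior. Evaluation points are taken in $\overline A$, which contains every point that the interface can cross.

\subsection{Model problems and a priori estimates}\label{ssec:model}

Let $D_i$ and $D_o$ be the parts of $D$ inside and outside $\Gamma_r$. We set $(\alpha_r,\kappa_r)=(\alpha_i,\kappa_i)$ in $D_i$ and $(\alpha_r,\kappa_r)=(1,\kappa_o)$ in $D_o$, with $\alpha_i>0$. Both problems of \cite{Sca} have the form
\begin{equation}\label{eq:pde}
u_r\in V,\qquad a_r(u_r,z)=\int_Dfz+\ell_0(z)\quad\text{for all }z\in V,
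\end{equation}
with a symmetric bilinear form $a_r$.

\medskip\noindent\textbf{Elliptic interface problem}: $D=(-1,1)^2$, $V=H^1_0(D)$, $\kappa_i=\kappa_o=0$, $\ell_0=0$ and $a_r(v,z)=\int_D\alpha_r\nabla v\cdot\nabla z$. The source $f$ is real and bounded, and $f\in C^{\beta-2}(\overline D)$ if $\beta>2$. We set $Q(u)=u$.

\medskip\noindent\textbf{Helmholtz transmission problem}: $D$ is a disc centered at the origin, $V=H^1(D)$, $\kappa_i,\kappa_o>0$, $f=0$, and
\[
a_r(v,z)=\int_D(\alpha_r\nabla v\cdot\nabla z-\kappa_r^2vz)-\int_{\partial D}\operatorname{DtN}(v)z,\qquad
\ell_0(z)=\int_{\partial D}\big(\partial_nu_{\rm inc}-\operatorname{DtN}(u_{\rm inc})\big)z .
\]
Here $u_{\rm inc}$ is a plane wave and $\operatorname{DtN}$ is the outgoing Dirichlet-to-Neumann map. We set $Q(u)=|u|$.

\medskip In both cases the QoI at a point $x$ is $q(\By;x)=Q(u_{r(\By)}(x))$.

\begin{lemma}\label{lem:infsup}
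The operators $V\to V'$ defined by $a_r$, $r\in\cR$, have uniformly bounded inverses.
\end{lemma}
\begin{proof}
Only the Helmholtz case needs an argument. The sign of the real part of $\operatorname{DtN}$ \cite{MeS} gives the G{\aa}rding inequality $\operatorname{Re}a_r(v,\bar v)\geq c\|v\|_{H^1}^2-C\|v\|_{L^2}^2$. If $a_r(v,\cdot)=0$, Rellich's lemma and analyticity show that $v=0$ in $D_o$. Then $v$ is a compactly supported solution of $\alpha_i\Delta v+\kappa_i^2v=0$, so $v=0$. Hence each operator is invertible.

Suppose that $\|v_k\|_{H^1}=1$ and $\|a_{r_k}(v_k,\cdot)\|_{V'}\to0$. Along a subsequence $r_k\to r$ uniformly and $v_k\rightharpoonup v$. The coefficients converge boundedly almost everywhere, so $a_r(v,\cdot)=0$ and $v=0$. Thus $v_k\to0$ in $L^2$, which contradicts the G{\aa}rding inequality.
\end{proof}

We use two standard local estimates. Let $[\,\cdot\,]_B$ be the sum of the $C^\gamma$-seminorms on $B\cap D_i$ and $B\cap D_o$. Let $r\in\cR$ and $\VF=(F_0,F)$, and let $v$ solve $-\nabla\cdot(\alpha_r\nabla v)-\kappa_r^2v=F_0-\nabla\cdot F$ in a disc $B_{2\tau}\subset D$. Then, on the concentric disc $B_\tau$,
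\begin{align}
\|v\|_{C^0(B_\tau)}&\leq C\big(\tau^{-1}\|v\|_{L^2(B_{2\tau})}+\tau^{1/2}\|\VF\|_{L^4(B_{2\tau})}\big),\label{eq:moser}\\
\|\nabla v\|_{L^\infty(B_\tau)}+\tau^\gamma[\nabla v]_{B_\tau}&\leq C\big(\tau^{-2}\|v\|_{L^2(B_{2\tau})}+\|(\tau F_0,F)\|_{L^\infty(B_{2\tau})}+\tau^\gamma[F]_{B_{2\tau}}\big).\label{eq:schauder}
\end{align}
The first is the De Giorgi--Nash--Moser estimate \cite[Ch.~8]{GT}. The second is the rescaled Schauder estimate across one $C^{1,\gamma}$ interface \cite{Dong,Zhuge}, where the bounded term $F_0+\kappa_r^2v$ is put in divergence form by a Newton potential. In particular, $u_r$ is bounded in the piecewise $C^{1,\gamma}$-norm on $A'$, uniformly in $r\in\cR$.

We write $Jv=(v,\nabla v)$ and denote by $\cG_r\VF\in V$ the solution of $a_r(v,z)=\int_D\VF\cdot Jz$, $z\in V$. We also introduce the layers
\[
S_\delta=\{\rho e^{\ii\varphi}\in\overline A:\ |\rho-r(\varphi)|\leq\delta\}.
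\]

\begin{lemma}\label{lem:layer}
Let $r\in\cR$, $x_0\in A'$, $\delta>0$, and let $\VF$ be bounded and supported in $S_\delta$. Then
\begin{enumerate}
\item[(i)] $|\cG_r\VF(x_0)|\leq C\delta\log^2(2+1/\delta)\,\|\VF\|$;
\item[(ii)] $|\cG_r\VF(x_0)|\leq C(\delta/t)^{1/2}\log(2+1/t)\,\|\VF\|_{L^2}$ if $\operatorname{dist}(x_0,S_\delta)\geq t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, for bounded $\VF$ supported in $\overline A$,
\begin{equation}\label{eq:kernel}
|\cG_r\VF(x_0)|\leq C\int_A|\VF(x)|\,\frac{\log(2+|x-x_0|^{-1})}{|x-x_0|}\,dx .
\end{equation}
Let $G_\eta\in V$ be such that $a_r(z,G_\eta)$ is the mean of $z$ over $B_\eta(x_0)$ for all $z\in V$. Fix $x\in\overline A\setminus\{x_0\}$. Put $\tau=c|x-x_0|$, with $c$ so small that $B_{2\tau}(x)$ and $B_{2\tau}(x_0)$ are disjoint subsets of $D$. Let $\eta<\tau$ and $l=\log(2+1/\tau)$.

If $\VF\in L^2$ is supported in $B_{2\tau}(x)$ and $v=\cG_r\VF$, then
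\[
\Big|\int\VF\cdot JG_\eta\Big|\leq\|v\|_{C^0(B_\tau(x_0))}\leq C\tau^{-1}\|v\|_{L^2(B_{2\tau}(x_0))}\leq Cl\|v\|_{H^1(D)}\leq Cl\|\VF\|_{L^2}.
\]
Here we used \eqref{eq:moser}, the Poincar\'e inequality on $O(l)$ dyadic discs, and Lemma \ref{lem:infsup}. Thus $\|G_\eta\|_{H^1(B_{2\tau}(x))}\leq Cl$. We apply \eqref{eq:moser} to $G_\eta$. We apply \eqref{eq:schauder} and the Poincar\'e inequality to $G_\eta-m$, where $m$ is the mean over $B_{2\tau}(x)$, so that $F_0=\kappa_r^2m$ and $\tau|m|\leq Cl$. This gives $|JG_\eta|\leq Cl/\tau$ on $B_\tau(x)$.

Letting $\eta\to0$ proves \eqref{eq:kernel} when $\VF$ vanishes near $x_0$. The general case follows by cutting off $\VF$ near $x_0$, because $\VF\mapsto\cG_r\VF(x_0)$ is continuous on $L^4$ by \eqref{eq:moser}.

Finally, $|S_\delta\cap B_\tau(x_0)|\leq C\tau\min\{\tau,\delta\}$ for all $\tau>0$. Summing over dyadic $\tau$ in \eqref{eq:kernel} gives (i), and the same summation after the Cauchy--Schwarz inequality gives (ii).
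\end{proof}

\subsection{Formulation on a fixed cylinder}\label{ssec:cyl}

Let $\Sigma=(-1,1)\times\bbT$ and $H=H^1(\Sigma)$. We map $\Sigma$ onto $A$ by
\[
\Psi_r(s,\varphi)=Pe^{\ii\varphi},\qquad P=(1-|s|)r(\varphi)+|s|R_\pm\quad\text{for }\pm s\geq0 .
\]
These maps are uniformly bi-Lipschitz for $r\in\cR$, and they send $\{s=0\}$ to $\Gamma_r$.

We first turn the source into a jump. Let $\vartheta$ be a cutoff function of Gevrey class $2$, supported in $(0,1)$ and equal to $1$ on $[R_-,R_+]$. In the elliptic case, let $w\in H^1_0(D)$ solve $-\Delta w=f$, and set
\[
W(\rho,\varphi)=(1-\alpha_i^{-1})\,\vartheta(\rho)\,w(\rho e^{\ii\varphi}).
\]
We extend $W$ periodically in $\rho$. By interior regularity, $W\in C^\beta(\bbT^2)$. In the Helmholtz case we set $w=W=0$.

For $g\in H^1(\bbT)$ let $e_g=(1+s)g(\varphi)\one_{s<0}$. Gradients of functions with a jump at the interface are taken on each side separately. We define $v=v[r,g]$ by
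\[
v-e_g\circ\Psi_r^{-1}\in V,\qquad a_r(v,z)=\ell_0(z)\quad\text{for all }z\in V,
\]
where $e_g\circ\Psi_r^{-1}$ is extended by zero. We put $\hat v[r,g]=v\circ\Psi_r-e_g\in H$. The function $v$ solves a homogeneous equation with constant coefficients on each side of $\Gamma_r$. For $g=W(r(\cdot),\cdot)$ we have $u_r=v[r,g]+w/\alpha_r$. Hence, at $x=\Psi_r(s,\varphi)$,
\begin{equation}\label{eq:repr}
u_r(x)=\hat v[r,g](s,\varphi)+w(x)+\one_{s<0}\big[(1+s)g(\varphi)-W(|x|,\varphi)\big].
\end{equation}
The term in square brackets is $O(|s|)$.

Next we eliminate $D\setminus A$. After decreasing $R_-$ if necessary, $\kappa_i^2/\alpha_i$ is not a Dirichlet eigenvalue of $B_{R_-}(0)$. Every $z\in H$ then has a unique extension $\cE z\in V$ which equals $z\circ\Psi_r^{-1}$ in $A$ and is $a_r$-orthogonal to all functions vanishing in $A$. We set $\hat a_r(v,z)=a_r(\cE v,\cE z)$ and $\hat\ell(z)=\ell_0(\cE z)$. With $P_s=|R_\pm-r|$ and $\partial=\partial_\varphi-(1-|s|)r'P_s^{-1}\partial_s$, a change of variables gives
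\begin{equation}\label{eq:ahat}
\hat a_r(v,z)=\int_\Sigma\Big(\alpha\frac{P}{P_s}\,\partial_sv\,\partial_sz+\alpha\frac{P_s}{P}\,\partial v\,\partial z-\kappa^2PP_s\,vz\Big)\,ds\,d\varphi+T(v,z).
\end{equation}
Here $\alpha$ and $\kappa$ depend only on the sign of $s$. The bounded forms $T$ and $\hat\ell$ involve only the traces at $s=\pm1$ and do not depend on $r$. The function $\hat v=\hat v[r,g]$ satisfies
\begin{equation}\label{eq:cyl}
\hat a_r(\hat v,z)=\hat\ell(z)-\hat a_r(e_g,z)\quad\text{for all }z\in H .
\end{equation}

\subsection{Dependence of point values on the parameter}\label{ssec:dep}

\begin{lemma}\label{lem:stab}
If $r,\tilde r\in\cR$ and $\|r-\tilde r\|\leq\delta$, then $\|u_r-u_{\tilde r}\|_{C^0(\overline A)}\leq C\delta\log^2(2+1/\delta)$.
\end{lemma}
\begin{proof}
We have $u_{\tilde r}-u_r=\cG_r\big((\kappa_{\tilde r}^2-\kappa_r^2)u_{\tilde r},(\alpha_r-\alpha_{\tilde r})\nabla u_{\tilde r}\big)$. The data are bounded and supported in $S_\delta$, so Lemma \ref{lem:layer}(i) applies.
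\end{proof}

For a finer description we use a domain mapping which is localized at the wavelength of the perturbation. Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. For $r\in\cR$ and real $h\in\cT_n$ we set
\[
\Phi_h(\rho e^{\ii\varphi})=\Big(\rho+\chi\big(n(\rho-r(\varphi))\big)h(\varphi)\Big)e^{\ii\varphi},\qquad U(h)=u_{r+h}\circ\Phi_h .
\]

\begin{lemma}\label{lem:lin}
Let $f$ be Lipschitz, $r\in\cR$, $n\geq C$ and $\lambda=\log^2n$. There is a linear map $h\mapsto\dot uh$ from $\cT_n$ to the Lipschitz functions on $\overline A$ with the following properties, where supremum norms in space are taken over $\overline A$.
\begin{enumerate}
\item[(i)] $n\|\dot uh\|+\|\nabla\dot uh\|\leq C\lambda n\|h\|$.
\item[(ii)] If $r+h,r+\tilde h\in\cR$ and $\|h\|,\|\tilde h\|\leq\delta\leq c/(\lambda n)$, then
\begin{gather*}
n\|U(h)-u_r\|+\|\nabla(U(h)-u_r)\|\leq C\lambda n\delta,\\
\|U(h)-U(\tilde h)-\dot u(h-\tilde h)\|\leq C\lambda(n^{-1}+\lambda n\delta)\|h-\tilde h\| .
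\end{gather*}
\item[(iii)] If $x_0\in\overline A$ and $t=\big||x_0|-r(\arg x_0)\big|\geq4/n$, then $\sum_{j\leq2n}|\dot u\psi_j(x_0)|^2\leq C\lambda/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S=S_{2/n}$. The norm $\|F\|_*=\|F\|+n^{-\gamma}[F]_A$ is submultiplicative. We set $\|\VF\|_Y=\|F_0\|+\|F\|_*$ and $\|v\|_X=n\|v\|+\|\nabla v\|_*$. Lemma \ref{lem:layer}(i) and \eqref{eq:schauder} with $\tau=1/n$ give
\begin{equation}\label{eq:XY}
\|\cG_r\VF\|_X\leq C\lambda\|\VF\|_Y\quad\text{for $\VF$ supported in }S .
\end{equation}

The matrix $Z=D\Phi_h-I$ is linear in $h$ and supported in $S$. It satisfies $|Z|\leq C(n|h|+|h'|)$ and, by Bernstein's inequality, $\|Z\|_*\leq Cn\|h\|$. Under the assumptions of (ii), $\Phi_h$ is therefore a diffeomorphism which maps each side of $\Gamma_r$ onto the same side of $\Gamma_{r+h}$. Pulling back \eqref{eq:pde}, we find that $E(h)=U(h)-u_r$ has finite $X$-norm and solves
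\begin{equation}\label{eq:E}
E(h)=\cG_r\big[(f\circ\Phi_h\det D\Phi_h-f,\,0)-\VB(h)J(u_r+E(h))\big],
\end{equation}
where
\[
\VB(h)=\operatorname{diag}\big(\kappa_r^2(1-\det D\Phi_h),\ \alpha_r(\det D\Phi_h\,D\Phi_h^{-1}D\Phi_h^{-\top}-I)\big).
\]
Expanding in powers of $Z$, we write $\VB(h)=\VB_1h+\VB_2(h)$ with $\VB_1$ linear and
\[
\|\VB_1h\|_*\leq Cn\|h\|,\qquad\|\VB_2(h)-\VB_2(\tilde h)\|_*\leq Cn^2\delta\|h-\tilde h\| .
\]
Similarly, $f\circ\Phi_h\det D\Phi_h-f=f\operatorname{tr}Z+f_2(h)$, with $f_2(h)=f\det Z+(f\circ\Phi_h-f)\det D\Phi_h$. Since $f$ is Lipschitz, $\|f_2(h)-f_2(\tilde h)\|\leq C(1+n^2\delta)\|h-\tilde h\|$. We define
\[
\dot uh=\cG_r\big[(f\operatorname{tr}Z,0)-(\VB_1h)Ju_r\big],
\]
and (i) follows from \eqref{eq:XY}.

From \eqref{eq:XY} and \eqref{eq:E} we get $\|E(h)\|_X\leq C\lambda n\delta(1+\|E(h)\|_X)$. As $\lambda n\delta$ is small, this is the first bound in (ii). Subtracting the equations for $h$ and $\tilde h$ gives in the same way $\|E(h)-E(\tilde h)\|_X\leq C\lambda n\|h-\tilde h\|$. Now
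\[
E(h)-\dot uh=\cG_r\big[(f_2(h),0)-\VB_2(h)Ju_r-\VB(h)JE(h)\big].
\]
By the previous estimates, the brackets for $h$ and $\tilde h$ differ by at most $C(1+\lambda n^2\delta)\|h-\tilde h\|$ in the $Y$-norm. The second bound in (ii) follows from \eqref{eq:XY}.

For (iii), we note that $\operatorname{dist}(x_0,S)\geq ct$, and that the data defining $\dot uh$ have $L^2$-norm at most
\[
Cn^{-1/2}\big(n\|h\|_{L^2(\bbT)}+\|h'\|_{L^2(\bbT)}\big)\leq Cn^{1/2}\|h\|_{L^2(\bbT)}.
\]
Lemma \ref{lem:layer}(ii) gives $|\dot uh(x_0)|\leq C(\lambda/t)^{1/2}\|h\|_{L^2(\bbT)}$ for all $h\in\cT_n$. We conclude by the orthogonality of the $\psi_j$.
\end{proof}

We recall the Salem--Zygmund inequality \cite[Ch.~6]{Kah}. For $h=\sum_jc_jy_j\psi_j\in\cT_n$, $n\geq 2$ and $\nu<\infty$,
\begin{equation}\label{eq:SZ}
\big(\mathbb{E}\|h\|^\nu\big)^{1/\nu}\leq C_\nu\Big(\log n\sum_jc_j^2\Big)^{1/2}.
\end{equation}
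We denote by $\By^{m}$ the vector obtained from $\By$ by setting $y_j=0$ for $j>2m$.

\begin{proposition}\label{prop:trunc}
Let Assumption \ref{ass} hold, let $f$ be Lipschitz, and let $\theta$ be as in \eqref{eq:theta}. For $x_0\in\overline A$ and $m\geq2$,
\[
\|q(\By;x_0)-q(\By^m;x_0)\|_{L^\nu(\Pd)}\leq Cm^{-\theta}\log^5m .
\]
If $f$ is only bounded, the estimate still holds for $\nu=\infty$, and for $\nu<\infty$ it holds with $p-\frac12$ in place of $\theta$.
\end{proposition}
\begin{proof}
Let $r=r(\By^m)$, $h=r(\By^{2m})-r$ and $n=2m$. Since $Q$ is $1$-Lipschitz and we can sum over $m,2m,4m,\dots$, it suffices to estimate $\Delta=u_{r+h}(x_0)-u_r(x_0)$ for $m$ large and $d>2m$. We always have $\|h\|\leq Cm^{1-p}$. By \eqref{eq:SZ}, the $L^\nu$- and $L^{2\nu}$-norms of $\|h\|$ are at most $Cm^{1/2-p}\log^{1/2}m$ if $\nu<\infty$. Lemma \ref{lem:stab} gives
\begin{equation}\label{eq:crude}
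|\Delta|\leq C\lambda(\|h\|+n^{-p}),
\end{equation}
which proves the claims for $\nu=\infty$ and for bounded $f$.

Let now $\nu<\infty$, $\varphi_0=\arg x_0$ and $t=||x_0|-r(\varphi_0)|$. The variable $t$ is independent of $h$. Its density is bounded by $C$, because $\max\{|b_1\sin\varphi_0|,|b_2\cos\varphi_0|\}\geq c$. By \eqref{eq:crude}, the event $\{t<4/n\}$ contributes at most $Cm^{-1/\nu}m^{1/2-p}\log^{5/2}m$ to the norm of $\Delta$.

On $\{t\geq4/n\}$ we have $\Phi_h(x_0)=x_0$. Since $p>2$, Lemma \ref{lem:lin}(ii) applies with $\tilde h=0$ and gives
\[
|\Delta-\dot uh(x_0)|\leq C\lambda(n^{-1}+\lambda n\|h\|)\|h\| .
\]
The $L^\nu$-norm of the right-hand side is at most $C(m^{-1/2-p}+m^{2-2p})\log^5m\leq Cm^{-\theta}\log^5m$. Conditionally on $\By^m$, Khintchine's inequality and Lemma \ref{lem:lin}(iii) bound the $L^\nu$-norm of $\dot uh(x_0)$ by $Cm^{-p}(\lambda/t)^{1/2}$. It remains to observe that the $L^\nu$-norm of $t^{-1/2}\one_{t\geq4/n}$ is at most $Cm^{1/2-1/\nu}\log^{1/2}m$.
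\end{proof}

We next show that no other selection of parameters does better, provided that the kink is actually present.

\begin{assumption}\label{ass:kink}
We have $|b_{2k-1}|,|b_{2k}|\geq c_bk^{-p}$ for some $c_b>0$, $f$ is Lipschitz, and $\alpha_i\neq1$. The point $x_0=r_0(\varphi_0)e^{\ii\varphi_0}$ lies on the nominal interface. With $\partial_n$ the normal derivative from outside, $\partial_nu_{r_0}(x_0)\neq0$ in the elliptic case, and $\operatorname{Re}(\overline{u_{r_0}}\,\partial_nu_{r_0})(x_0)\neq0$ in the Helmholtz case.
\end{assumption}

\begin{proposition}\label{prop:lower}
Let Assumptions \ref{ass} and \ref{ass:kink} hold, let $M\geq C$ and $d\geq6M$. If $F\in C^0(\Pd)$ depends on at most $M$ coordinates, then, for $2\leq\nu\leq\infty$,
\[
\|q(\cdot\,;x_0)-F\|_{L^\nu(\Pd)}\geq cM^{-\theta}(\log M)^{-5/\nu}.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: choice of a base interface.} Let $n=3M$. There are $M$ frequencies $k\in(M,3M]$ such that $F$ depends neither on $y_{2k-1}$ nor on $y_{2k}$. We collect these $2M$ coordinates in $\By''$ and denote their contribution to \eqref{eq:radius} by $h$. Choose $j_*\in\{1,2\}$ such that $\psi=b_{j_*}\psi_{j_*}$ does not vanish at $\varphi_0$. By symmetry we may assume $\psi(\varphi_0)>0$. We write $\By=(y_{j_*},\By',\By'')$.

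For a small constant $\eta>0$, let $\Omega$ be the set of $\By'$ with $\sum|b_jy_j|\leq\eta$, where the sum is over the coordinates of $\By'$. Since $\sum_j|b_j|<\infty$, the probability of $\Omega$ is bounded below by a positive constant depending on $\eta$. For $\By'\in\Omega$ there is $\bar y=\bar y(\By')$ with $|\bar y|\leq C\eta\leq\frac12$ such that the interface of $r=r(\bar y,\By',0)$ passes through $x_0$. Moreover $\|r-r_0\|\leq C\eta$.

Let $D_+$ and $D_-$ be the radial derivatives of $u_r$ at $x_0$ from outside and from inside. Let $\omega=1$ in the elliptic case and $\omega=\overline{u_r(x_0)}/|u_r(x_0)|$ in the Helmholtz case. We claim that, for small $\eta$,
\begin{equation}\label{eq:jump}
|\operatorname{Re}\omega(D_+-D_-)|\geq c,\qquad\text{and }|u_r(x_0)|\geq c\text{ in the Helmholtz case.}
\end{equation}
For $r=r_0$ this is Assumption \ref{ass:kink}, because the gradient jumps by $(1-\alpha_i^{-1})\partial_nu_{r_0}$ times the normal, whose radial component is positive. On each side of $x_0$, the restrictions of $u_r$ to the ray through $x_0$ are bounded in $C^{1,\gamma}$. By Lemma \ref{lem:stab} they are uniformly close to that of $u_{r_0}$, and so they are close in $C^1$. This proves \eqref{eq:jump}, and we fix $\eta$.

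\emph{Step 2: a mixed difference.} Let $\sigma_0=1/(n\log^5n)$ and $\sigma\in[\sigma_0,2\sigma_0]$. For signs $a,b$ we set
\[
h_{ab}=a\sigma\psi+bh,\qquad u_{ab}=u_{r+h_{ab}}(x_0).
\]
The radius $r+h_{ab}$ corresponds to the parameter $(\bar y+a\sigma,\By',b\By'')\in\Pd$. Since $\|h\|\leq Cn^{1-p}=o(\sigma_0)$, the number $h_{ab}(\varphi_0)$ has sign $a$, and Lemma \ref{lem:lin} applies with $\delta=C\sigma_0$. We have $u_{ab}=U(h_{ab})(x_{ab})$, where $x_{ab}=x_0-h_{ab}(\varphi_0)e^{\ii\varphi_0}$. Therefore
\[
u_{a+}-u_{a-}=\big[U(h_{a+})-U(h_{a-})\big](x_{a+})+\big[U(h_{a-})(x_{a+})-U(h_{a-})(x_{a-})\big].
\]
As $\lambda^2n\delta\leq C/\log n$, parts (i) and (ii) of the lemma show that the first term is $2\dot uh(x_0)+O(\|h\|/\log n)$. The segment from $x_{a-}$ to $x_{a+}$ lies on one side of $\Gamma_r$, and on it $\partial_\rho U(h_{a-})=D_{-a}+O(\delta^\gamma+\lambda n\delta)$. Hence
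\[
u_{a+}-u_{a-}=2\dot uh(x_0)-2h(\varphi_0)D_{-a}+O(\|h\|/\log n).
\]
In particular $|u_{a+}-u_{a-}|\leq C\lambda\|h\|$. Since also $|u_{ab}-u_r(x_0)|\leq C\lambda\delta$, we get
\[
Q(u_{a+})-Q(u_{a-})=\operatorname{Re}\omega(u_{a+}-u_{a-})+O(\lambda^2\delta\|h\|).
\]
We subtract these identities for $a=+$ and $a=-$, so that $\dot uh(x_0)$ cancels. The same mixed difference of $F$ is zero. With $e=q(\cdot\,;x_0)-F$ and \eqref{eq:jump}, we obtain
\begin{equation}\label{eq:four}
\sum_{a,b}|e(\bar y+a\sigma,\By',b\By'')|\geq c|h(\varphi_0)|-C\|h\|/\log n .
\end{equation}

\emph{Step 3: conclusion.} For $\nu=\infty$ we choose $\By''$ such that $h=c_bn^{-p}\sum_k\cos k(\varphi-\varphi_0)$, with the sum over the $M$ selected frequencies. Then $h(\varphi_0)=\|h\|\geq cM^{1-p}$, and the claim follows.

For $\nu<\infty$ we take in \eqref{eq:four} the $L^2$-norm with respect to $\By''$. The norm of $h(\varphi_0)$ is at least $cM^{1/2-p}$, and by \eqref{eq:SZ} that of $\|h\|/\log n$ is $o(M^{1/2-p})$. Thus
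\[
\sum_a\|e(\bar y+a\sigma,\By',\cdot)\|_{L^\nu}^\nu\geq cM^{\nu(1/2-p)}.
\]
Integration over $\sigma\in[\sigma_0,2\sigma_0]$ and $\By'\in\Omega$ gives $\|e\|_{L^\nu(\Pd)}\geq c\,\sigma_0^{1/\nu}M^{1/2-p}$.
\end{proof}

\section{Neural network surrogates}\label{sec:NN}

Subsection \ref{ssec:prelim} reduces the construction of networks to that of arithmetic circuits. In Subsection \ref{ssec:solver} we build a circuit whose size is almost linear in the number of modes and points. The main results follow in Subsection \ref{ssec:main}.

\subsection{Preliminaries on networks and circuits}\label{ssec:prelim}

A neural network $\nn$ is a finite sequence of affine maps, its layers. Its realization $\mathrm R(\nn)$ is their composition, with the activation function applied componentwise between consecutive layers. Unless stated otherwise, the activation is the ReLU $t\mapsto t_+=\max\{t,0\}$. The entries of the matrices and bias vectors are the weights, and $M(\nn)$ is the number of nonzero weights.

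A \emph{circuit} is a directed acyclic graph whose gates are inputs, real constants, sums of two numbers, products of two numbers, and ReLUs. Complex numbers are treated as pairs of real ones.

\begin{lemma}\label{lem:circuit}
Let a circuit have $S$ gates and depth at most $\Delta$, and let all its gate values be bounded by $2^\Delta$ on $\Pd$. Then it is approximated uniformly on $\Pd$, with error $2^{-\Delta}$, by a ReLU network with weights in $\{0,\pm\frac12,\pm1,\pm2\}$, at most $C\Delta^{a}$ layers and at most $CS\Delta^{a}$ nonzero weights. Here $C$ and $a$ are absolute constants.
\end{lemma}
\begin{proof}
Suppose that every gate is executed with error at most $\eta$ for arguments bounded by $2^{\Delta+1}$. As long as they are at most $1$, the errors $e_k$ at depth $k$ satisfy $e_{k+1}\leq2^{\Delta+2}e_k+\eta$. So $\eta=2^{-C\Delta^2}$ suffices.

Call addition, negation, doubling, halving and the ReLU elementary operations. A constant is obtained from $1$, up to $\eta$, by $O(\Delta^2)$ of them. Products reduce to squares on $[0,1]$ by polarization and scaling. By \cite{Yar}, $|t^2-t+\sum_{k\leq m}4^{-k}g_k(t)|\leq4^{-m}$ on $[0,1]$, where $g_k$ is the $k$-th iterate of $2t_+-4(t-\frac12)_+$. Hence each gate needs $\Delta^{O(1)}$ elementary operations. We store a number $t$ as $(t_+,(-t)_+)$. Each elementary operation, and each transfer of a number to the next layer, then takes $O(1)$ weights from the given set.
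\end{proof}

\subsection{A solver of almost linear size}\label{ssec:solver}

Let $r_{0,K}$ and $W_K$ be de la Vall\'ee Poussin means of $r_0$ and $W$, of degree at most $K$ in each variable. They are bounded in $C^{1,\gamma}$ uniformly in $K$, and
\begin{equation}\label{eq:deltaK}
\delta_K:=\|r_0-r_{0,K}\|+\|W-W_K\|\leq CK^{-\beta}.
\end{equation}
If $r_0$ and $f$ are real analytic, then $W$ is of Gevrey class $2$ and $\delta_K\leq Ce^{-c\sqrt K}$.

In this subsection $K\leq n$, $r\in\cR\cap\cT_n$, $L\geq\max\{C,\log n\}$ is an integer, and $N=nL$. We call a quantity \emph{negligible} if it is at most $Cn^Ce^{-cL}$. We put
\[
g=W(r(\cdot),\cdot),\qquad \tilde g=W_K(r(\cdot),\cdot),\qquad \tilde v=\hat v[r,\tilde g].
\]
Let $\mathcal W_L$ be the space of continuous piecewise polynomials of degree at most $L$ on $[-1,1]$ with nodes $0$ and $\pm2^{-j}$, $0\leq j\leq L$. It has dimension $O(L^2)$. Our Galerkin space is
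\[
H_{L,N}=\{z\in\mathcal W_L\otimes\cT_N:\ z(\pm1,\cdot)\in\cT_L\}.
\]

\begin{lemma}\label{lem:galerkin}
The following statements hold.
\begin{enumerate}
\item[(i)] If $\delta_K\leq\delta\leq\frac12$, then $\|\hat v[r,g]-\tilde v\|\leq C\delta\log^2(1/\delta)$. Moreover, the Lipschitz norm of $\tilde v$ is at most $C$.
\item[(ii)] The inf-sup constants of $\hat a_r$ on $H$ and on $H_{L,N}$ are at least $c$.
\item[(iii)] The $k$-th angular Fourier components of $\tilde g$ in $H^1(\bbT)$ and of $\tilde v$ in $H$ have norm at most $Ce^{-c|k|/n}$.
\item[(iv)] The Galerkin approximation of $\tilde v$ in $H_{L,N}$ has negligible error in the supremum norm.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In the Helmholtz case $g=\tilde g=0$ and $v[r,0]=u_r$, so there is nothing to prove. In the elliptic case, define $e$ by $e\circ\Psi_r=(1+s/\delta)_+(g-\tilde g)\one_{s<0}$. Then $|e|\leq\delta$, $|\nabla e|\leq C$, and $e$ is supported in $S_{C\delta}$. Since
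\[
v[r,g]-v[r,\tilde g]=e-\cG_r(0,\alpha_r\nabla e),
\]
the first claim follows from Lemma \ref{lem:layer}(i). Next take $e=\chi_1(\rho)\tilde g(\varphi)\one_{D_i}$, with $\chi_1\in C_c^\infty(R_-,R_+)$ equal to $1$ on $[r_-,r_+]$. Then $v[r,\tilde g]=e-\cG_r(0,\alpha_r\nabla e)$. By \eqref{eq:moser} and \eqref{eq:schauder}, $v[r,\tilde g]$ and its piecewise gradient are bounded on $A'$.

(ii) We use a compactness argument in the spirit of \cite{Schatz}. The function $\cE\bar z-\overline{\cE z}$ vanishes in $A$, so
\[
\operatorname{Re}\hat a_r(z,\bar z)=\operatorname{Re}a_r(\cE z,\overline{\cE z})\geq c\|z\|_H^2-C\|\cE z\|_{L^2(D)}^2 .
\]
If the discrete claim fails, there are $L_k\to\infty$, $r_k\to r$ in $C^1$, and unit vectors $z_k\in H_{L_k,N_k}$ with $z_k\rightharpoonup z$, such that the norm of $\hat a_{r_k}(z_k,\cdot)$ on $H_{L_k,N_k}$ tends to zero. Every product of a polynomial in $s$ and a trigonometric polynomial belongs to these spaces for large $k$. Thus $\hat a_r(z,\cdot)=0$, which means $a_r(\cE z,\cdot)=0$, and $z=0$. By compact embedding the extensions of $z_k$ tend to zero in $L^2(D)$, in contradiction with the inequality above. The same argument applies to $H$.

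(iii) We use the parameter trick of \cite{Ang}. For real $\zeta$, the function $\tilde v(s,\varphi+\zeta)$ solves \eqref{eq:cyl} with $r(\cdot+\zeta)$, $\tilde g(\cdot+\zeta)$ and the rotated forms $T^\zeta$ and $\hat\ell^\zeta$. We check that these data extend holomorphically to complex $|\zeta|\leq c/n$.

By Bernstein's inequality, $\|r(\cdot+\zeta)-r\|\leq C|\zeta|$ and $\|r'(\cdot+\zeta)-r'\|\leq Cn|\zeta|$. Since $K\leq n$, the function $\tilde g(\cdot+\zeta)$ stays bounded in $C^1$. The functional $\hat\ell^\zeta$ comes from a rotated plane wave and is entire in $\zeta$.

The form $T$ is rotation invariant, except for the contribution of the outer region in the elliptic case. There we substitute $\varphi\mapsto\varphi+\zeta\vartheta(\rho)$. This shows that the outer part of $T^\zeta$ is obtained by eliminating $D\setminus\overline{B_{R_+}(0)}$ from the problem with integrand
\[
(\partial_\rho v-\zeta\vartheta'\partial_\varphi v)(\partial_\rho z-\zeta\vartheta'\partial_\varphi z)+\rho^{-2}\partial_\varphi v\,\partial_\varphi z .
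\]
This integrand is polynomial in $\zeta$ and coercive for small $|\zeta|$, so $T^\zeta$ is holomorphic in a fixed disc.

By (ii) and a Neumann series, the solution extends to a holomorphic $H$-valued function on $|\zeta|\leq c/n$, bounded by $C$. By the identity theorem, its $k$-th component is $e^{\ii k\zeta}$ times that of $\tilde v$. We take $\zeta=\mp\ii c/n$, and argue in the same way for $\tilde g$.

(iv) The gradient of $v[r,\tilde g]$ is bounded, and it solves an equation with constant coefficients in the disc of radius $c|s|$ around $\Psi_r(s,\varphi)$. Hence $|\partial_s^{k+1}\tilde v|\leq C(C/|s|)^kk!$ for $k\geq0$. For each $\varphi$, the function $\partial_s\tilde v$ is therefore within $Ce^{-cL}$ of a polynomial of degree $L-1$ on every interval $\pm[2^{-j},2^{1-j}]$. Its $L^2$-norm on $[-2^{-L},2^{-L}]$ is at most $C2^{-L/2}$.

Let $\Pi$ be the projection onto $\mathcal W_L$ which preserves the value at $-1$ and acts on the derivative as the $L^2$-projection. It also preserves the value at $1$, and $\|\partial_s(\tilde v-\Pi\tilde v)\|_{L^2(\Sigma)}\leq Ce^{-cL}$. If $P_N$ is the angular Fourier projection, then (iii) gives
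\[
\|\tilde v-P_N\Pi\tilde v\|_H\leq\|\tilde v-P_N\tilde v\|_H+\|P_N(\tilde v-\Pi\tilde v)\|_H\leq CNe^{-cL}.
\]
The circles $|x|=R_\pm$ stay at a fixed distance from the interface, so the Fourier coefficients of $\tilde v(\pm1,\cdot)$ are $O(e^{-c|k|})$. We remove those with $L<|k|\leq N$ by subtracting from $P_N\Pi\tilde v$ a function which is affine in $s$. This yields an element of $H_{L,N}$ at negligible distance from $\tilde v$. By (ii), the Galerkin error is negligible in $H$. Finally,
\begin{equation}\label{eq:inverse}
\|z\|\leq C\sqrt N\|z\|_H\quad\text{if }z=P_Nz,
\end{equation}
by the embedding $H^1(-1,1)\subset C^0$ for each Fourier coefficient, and $\|\tilde v-P_N\tilde v\|$ is negligible by (iii).
\end{proof}

\begin{proposition}\label{prop:solver}
Let $x_1,\dots,x_{N_p}\in\overline A$ and $\delta_K\leq\delta\leq\frac12$. There is a circuit which, from the Fourier coefficients of any $r\in\cR\cap\cT_n$, computes all values $Q(u_r(x_i))$ with error at most
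\[
C\delta\log^2(1/\delta)+Cn^Ce^{-cL}.
\]
It has at most $C(n+K^2+N_p)L^a$ gates and depth at most $CL^a$, and its gate values are bounded by $\exp(CL^a)$, where $a$ is an absolute constant. In the Helmholtz case the term $K^2$ is absent.
\end{proposition}
\begin{proof}
We omit factors $L^{O(1)}$ when counting gates. Long sums are computed by binary trees, so that each step below has depth $L^{O(1)}$. We use a uniform grid on $\bbT$ whose cardinality is the least power of two larger than $2N+(L+2)n$. An FFT on this grid takes $O(n)$ gates. We start by computing $r$ and $r'$ on the grid.

\emph{Step 1: the jump} (elliptic case only). Divide $\bbT$ into $K$ equal arcs and choose a grid point $\varphi_*$ in each. On the arc, $|r(\varphi)-r(\varphi_*)|+|\varphi-\varphi_*|\leq C/K$. By Bernstein's inequality, the Taylor polynomial of degree $L$ of $W_K$ at $(r(\varphi_*),\varphi_*)$ gives $\tilde g(\varphi)$ with error at most $C^L/L!$.

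The Taylor coefficients are fixed linear combinations of the numbers $e^{\ii kr(\varphi_*)}$, $|k|\leq K$. We approximate $e^{\pm\ii r(\varphi_*)}$ by its power series up to degree $L$, and form the powers with $O(K)$ products in depth $O(\log 2K)$. The resulting error in $\tilde g$ is at most $CK^3e^{-L}$. Thus $O(K^2+n)$ gates give $\tilde g$ on the grid. We apply an FFT and keep the frequencies up to $N$. By Lemma \ref{lem:galerkin}(iii), we obtain $g_N\in\cT_N$ with $\|\tilde g-g_N\|_{H^1(\bbT)}$ negligible.

\emph{Step 2: matrix-vector products.} The coefficients in \eqref{eq:ahat} are polynomials of degree at most $2$ in $r'(\varphi)$. As functions of $r(\varphi)$ they are holomorphic and bounded near $[r_-,r_+]$, uniformly in $s$. We replace them by their Chebyshev approximations of degree $L$ in this variable, which changes $\hat a_r$ by $O(e^{-cL})$.

Fix a real $H^1$-orthonormal basis $(\phi_j)$ of $\mathcal W_L$, and represent $v=\sum_j\phi_j(s)v_j(\varphi)$ by $\mathbf v=(v_j)$. After integration in $s$, the volume term becomes
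\[
\int_\bbT(\mathbf z,\mathbf z')^\top\,\mathbf M\big(r(\varphi),r'(\varphi)\big)\,(\mathbf v,\mathbf v')\,d\varphi,
\]
where $\mathbf M$ is a fixed matrix of order $O(L^2)$ whose entries are polynomials of degree at most $L+2$. The grid integrates this expression exactly. So all its values, for $z$ in a Fourier basis, are obtained from $v$ by FFTs and pointwise products, with $O(n)$ gates. The form $T$ acts as a fixed matrix on the $O(L)$ trace coefficients.

Different frequencies are orthogonal in $H$. Hence $H_{L,N}$ has a real orthonormal basis whose representation in the functions $\phi_j\cos k\varphi$ and $\phi_j\sin k\varphi$ is block diagonal, with bounded blocks of order $O(L^2)$. In this basis the Galerkin matrix $\mathbf A$ is symmetric, and it can be applied with $O(n)$ gates. The right-hand side $\mathbf b$ of \eqref{eq:cyl}, with jump $g_N$, is computed in the same way, using the additional radial function $(1+s)\one_{s<0}$.

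\emph{Step 3: iteration.} By Lemma \ref{lem:galerkin}(ii), the singular values of $\mathbf A$ lie in a fixed interval $[c,C]$. Starting from zero, $L$ steps of
\begin{equation}\label{eq:landweber}
\mathbf c\leftarrow\mathbf c+C^{-2}\,\overline{\mathbf A}(\mathbf b-\mathbf A\mathbf c)
\end{equation}
solve the system up to $O(e^{-cL})\,|\mathbf b|$. By \eqref{eq:inverse} and Lemma \ref{lem:galerkin}(iv), the computed function $\sum_j\phi_jv_j$ is uniformly at negligible distance from $\tilde v$.

\emph{Step 4: evaluation.} Let $\varphi_i=\arg x_i$. To evaluate an element of $\cT_N$ at all $\varphi_i$, we compute its first $L$ derivatives on the grid and use the Taylor polynomial at the nearest grid point \cite{AD}. By Bernstein's inequality, the error is at most $C^L/L!$ times the supremum norm. This gives all $r(\varphi_i)$, $g_N(\varphi_i)$ and $v_j(\varphi_i)$ with $O(n+N_p)$ gates.

The remaining operations take $L^{O(1)}$ gates per point. With $t=r(\varphi_i)$, the first coordinate of $\Psi_r^{-1}(x_i)$ is
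\[
s_i=\frac{(|x_i|-t)_+}{R_+-t}-\frac{(t-|x_i|)_+}{t-R_-}.
\]
We approximate the two reciprocals by polynomials of degree $L$ on a neighbourhood of $[r_-,r_+]$. A function $\phi\in\mathcal W_L$ is evaluated exactly by
\[
\phi(s)=\phi(-1)+\sum_{[s',s'']}\Big(\phi\big(s'+(s-s')_+-(s-s'')_+\big)-\phi(s')\Big),
\]
where the sum runs over the mesh intervals and each term involves a single polynomial. As $\tilde v$ is Lipschitz, we obtain $\tilde v(s_i,\varphi_i)$ with negligible error.

We insert the computed values in \eqref{eq:repr}, where $w(x_i)$ and $W(|x_i|,\varphi_i)$ are constants, and we replace $\one_{s<0}$ by $(-2^Ls)_+-(-2^Ls-1)_+$. The computed factor differs from $\one_{s_i<0}$ only if $|s_i|$ is negligible, and then the exact bracket in \eqref{eq:repr} is negligible too. By Lemma \ref{lem:galerkin}(i), we obtain $u_r(x_i)$ with the stated error.

For the modulus we use the folding construction of \cite{BN}. We reflect the complex number into the first quadrant. Then, for $k=1,\dots,L$, we rotate it by $-2^{-k-1}\pi$ and take the absolute value of its imaginary part. The final real part equals the modulus up to a relative error $O(4^{-L})$.

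\emph{Step 5: gate values.} The iterates in \eqref{eq:landweber} are bounded by $C|\mathbf b|$. Derivatives of order at most $L$ contribute factors at most $N^L$. A bounded polynomial of degree $L$ on a subinterval of $[-C,C]$ of length at least $2^{-L}$ has monomial coefficients at most $\exp(CL^2)$. Since $\log n\leq L$, all gate values are bounded by $\exp(CL^{O(1)})$.
\end{proof}

\subsection{Optimal approximation of point values}\label{ssec:main}

\begin{theorem}\label{thm:upper}
Consider either model problem under Assumption \ref{ass}. Let $2\leq\nu\leq\infty$ and let $\theta$ be as in \eqref{eq:theta}. For all $d,N_p\in\mathbb N$, $x_1,\dots,x_{N_p}\in\overline A$ and $\eps\in(0,\frac12)$, there is a ReLU network $\nn$ with weights in $\{0,\pm\frac12,\pm1,\pm2\}$ and at most $C\log^a(1/\eps)$ layers such that
\[
\max_i\|q(\cdot\,;x_i)-\mathrm R(\nn)_i\|_{L^\nu(\Pd)}\leq\eps,\qquad\max_i\|\mathrm R(\nn)_i\|_{L^\infty(\Pd)}\leq C,
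\]
and
\begin{equation}\label{eq:size}
M(\nn)\leq C\big(\min\{d,\eps^{-1/\theta}\}+\eps^{-2/\beta}+N_p\big)\log^a(1/\eps).
\end{equation}
The constant $a$ is absolute, and $C$ is independent of $d$, $N_p$, $\eps$ and the points. The term $\eps^{-2/\beta}$ can be replaced by $\eps^{-1/\beta}$ for the Helmholtz problem, and it can be omitted if $r_0$ and $f$ are real analytic.
\end{theorem}
\begin{proof}
Let $\delta=c\,\eps/\log^2(1/\eps)$ with $c$ small. By \eqref{eq:deltaK} we have $\delta_K\leq\delta$ for some $K\leq C\delta^{-1/\beta}$, and for some $K\leq C\log^2(1/\eps)$ if the data are analytic.

If $f$ is Lipschitz or $\nu=\infty$, Proposition \ref{prop:trunc} provides
\[
m\leq C\min\{d,\eps^{-1/\theta}\log^5(1/\eps)\}
\]
such that replacing $\By$ by $\By^m$ causes an error at most $\eps/2$ at every point. Here we use that $\By^m=\By$ if $2m\geq d$. Otherwise we are in the elliptic case with $\beta<3$. Then the last claim of that proposition, together with $1/(p-\frac12)<\frac23<\frac2\beta$, provides such an $m\leq C\eps^{-2/\beta}$. For analytic $f$ the first alternative applies, since Lemma \ref{lem:lin} uses the Lipschitz continuity of $f$ only on $\overline A$.

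Let $n=\max\{m,K\}$ and $r=r(\By^m)-r_0+r_{0,K}\in\cR\cap\cT_n$. Its Fourier coefficients are computed from $\By$ with $O(n)$ gates. By Lemma \ref{lem:stab}, replacing $r(\By^m)$ by $r$ changes the point values by at most $\eps/6$. We have $\log n\leq C\log(1/\eps)$. So, for a suitable $L\leq C\log(1/\eps)$, the circuit of Proposition \ref{prop:solver} has error at most $\eps/6$. Lemma \ref{lem:circuit} turns it into a network of the stated size and depth, with an additional error $\eps/6$. The outputs are uniformly within $\eps/2$ of $q(\By^m;x_i)$, and hence bounded.
\end{proof}

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass} and \ref{ass:kink} hold and let $2\leq\nu\leq\infty$. There are $c,d_0,\eps_0>0$ such that the following holds for $d\geq d_0$ and $\eps\leq\eps_0$. Let $\nn$ be a network of any depth, with any real weights and any continuous activation function. If one of its outputs approximates $q(\cdot\,;x_0)$ in $L^\nu(\Pd)$ with error at most $\eps$, then
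\[
M(\nn)\geq c\min\big\{d,\ \eps^{-1/\theta}\log^{-2}(1/\eps)\big\}.
\]
\end{theorem}
\begin{proof}
Let $M=\lfloor\min\{d/6,\eps^{-1/\theta}\log^{-2}(1/\eps)\}\rfloor$. A network with at most $M$ nonzero weights depends on at most $M$ coordinates. By Proposition \ref{prop:lower}, its error is at least $c\,\eps\log^{2\theta-5/\nu}(1/\eps)$. Since $2\theta>5/\nu$, this exceeds $\eps$ when $\eps$ is small.
\end{proof}

We finally consider slowly decaying amplitudes, for which the interfaces need not be uniformly Lipschitz.

\begin{proposition}\label{prop:rough}
Let Assumption \ref{ass} hold with $p>1$ in place of $p>2$. There are $b,C>0$, independent of $d$, such that the QoI at any $N_p$ points of $\overline A$ is approximated uniformly on $\Pd$ with error $\eps\in(0,\frac12)$ by a ReLU network with at most $C(\eps^{-b}+N_p)$ nonzero weights.
\end{proposition}
\begin{proof}
We write $\sigma$ for positive exponents independent of $d$, which may decrease from line to line. The radii are bounded in $C^\sigma(\bbT)$, hence precompact in $C^0(\bbT)$. The proof of Lemma \ref{lem:infsup} uses no more than this, so $u_r$ is bounded in $H^1(D)$.

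By Meyers' interior higher integrability theorem \cite{Mey}, $u_r$ is bounded in $W^{1,2+\sigma}(A')$, and so in a H\"older space. For a small vector $\xi$, the difference $v=u_r(\cdot+\xi)-u_r$ satisfies near $\overline A$
\[
-\nabla\cdot(\alpha_r(\cdot+\xi)\nabla v)=\nabla\cdot\big((\alpha_r(\cdot+\xi)-\alpha_r)\nabla u_r\big)+G,\qquad\|G\|_{H^{-1}}+\|v\|_{L^2}\leq C|\xi| .
\]
The two coefficients differ on a set of area at most $C|\xi|^\sigma$. The inequalities of Caccioppoli and H\"older give $\|\nabla v\|_{L^2}\leq C|\xi|^\sigma$ on a neighbourhood of $\overline A$. Thus $u_r$ is bounded in $H^{1+\sigma}(A)$. Consequently, the space $Z_N$ of polynomials of degree $N$ in $\rho$ with coefficients in $\cT_N$ approximates $u_r$ in $H^1(A)$ with error $CN^{-\sigma}$.

Divide $A$ into $N^2$ cells by a uniform polar grid. On the cell with center $(\rho_*,\varphi_*)$, replace the indicator function of $D_i$ in $\alpha_r$ and $\kappa_r^2$ by
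\[
\min\{1,N(r(\By^N;\varphi_*)-\rho_*)_+\}.
\]
This changes the coefficients on a set of area at most $CN^{-\sigma}$. We eliminate $D\setminus A$ from \eqref{eq:pde} as in Subsection \ref{ssec:cyl}, but without mapping $A$, and consider the Galerkin problem in $Z_N$ with the new coefficients. Its right-hand side does not depend on $\By$.

This problem is uniformly stable for large $N$ by the argument of Lemma \ref{lem:galerkin}(ii), since along subsequences the coefficients converge boundedly almost everywhere to those of a continuous radius. By Strang's lemma and the $W^{1,2+\sigma}$-bound, its error in $H^1(A)$ is at most $CN^{-\sigma}$. Its matrix in an orthonormal basis is affine in the cell values. So $O(\log N)$ steps of \eqref{eq:landweber} solve it to the same accuracy, with a circuit of depth $O(\log^2N)$ whose size and gate values are polynomial in $N$.

The mean of the result over $A\cap B_\eta(x)$ differs from $u_r(x)$ by at most $C(\eta^\sigma+\eta^{-1}N^{-\sigma})$. We compute these means for all $x$ in an $\eta$-net of $\overline A$, take moduli as before in the Helmholtz case, and apply Lemma \ref{lem:circuit}. Each output copies the value at the nearest net point, which takes two weights. We conclude by choosing $\eta$ and $1/N$ as small multiples of suitable powers of $\eps$.
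\end{proof}

\subsection{Comments on the results}

\begin{itemize}
\item \textsl{Fixed dimension.} Any finite family $b_1,\dots,b_d$ satisfies the decay condition with $p=3$ and a constant depending on $d$, and $b_1b_2\neq0$ is not used for $\nu=\infty$. So, whatever the decay, Theorem \ref{thm:upper} gives the size $c(d)(\eps^{-2/\beta}+N_p)\log^a(1/\eps)$ for the uniform error. This improves the exponent in \eqref{eq:old} for every $d\geq3$. The weights are quantized in the sense of \cite{PV,Sca}.
\item \textsl{Number of points.} Every output whose target has norm larger than $\eps$ needs a nonzero weight. Suppose that this is the case for all outputs, that the data are analytic, and that Assumption \ref{ass:kink} holds at one of the points. Then, for $d\geq d_0$ and $\eps\leq\eps_0$, the minimal size is $\min\{d,\eps^{-1/\theta}\}+N_p$ up to logarithmic factors. For H\"older data with $\beta\geq2\theta$, the worst case over $d$ is $\eps^{-1/\theta}+N_p$ in the same sense.
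\item \textsl{Model problems.} For the Helmholtz problem we need neither the nontrapping assumption nor the restriction on the contrast in \cite[Prop.~2.5]{Sca}, but our constants depend on the wavenumbers. For the elliptic problem, the flux through the nominal interface is $-\int_{D_i}f$. If it is nonzero, the condition on $\partial_nu_{r_0}$ in Assumption \ref{ass:kink} holds on an open arc.
\end{itemize}

\section{Conclusions}\label{sec:concl}

The kinks caused by a moving interface do not lead to a curse of dimensionality for ReLU networks. For amplitudes of order $j^{-p}$ with $p>2$ and sufficiently smooth data, the best convergence rate with respect to the network size is $p$ in mean square and $p-1$ in the uniform norm, and each further evaluation point costs only polylogarithmically many weights. These statements concern the approximation error, not the training. We leave open the optimal rates for $1<p\leq2$, the dependence of the constants on the contrast and the frequency, and the rates attainable with bounded depth.

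\end{document}
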